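# A Tight Lower Bound for Exponential-Length Rerouting of Concurrent Multi-Commodity Flows

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

We prove an $\Omega(k\epsilon^{-2}\log(m/k))$ lower bound on the number of steps needed to improve a concurrent flow from error $25\epsilon$ to error $\epsilon$ by rerouting. The networks are directed and have uniform capacities, at most $k$ commodities and at most $m$ arcs. The bound holds for all small $\epsilon$, all $k\ge4$ and all $m\ge 20k\log_2^2(1/\epsilon)$.

By rerouting we mean the method of Shahrokhi and Matula [10] and Tardos [12], in the following general form. An arc with load $x$ has length $\exp(\alpha x)$, and $\alpha$ never decreases. A step changes one commodity and does not increase the sum of the lengths. It goes at most a fixed factor $\omega<2$ as far as exact line search would. All other choices are free and may depend on an optimal solution. The starting flow is part of our example; it minimizes the sum of the lengths for every $\alpha$ below a threshold.

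For $m\ge k^2$ the bound is tight up to a constant factor. The same construction shows that $2^{\Omega(m)}$ steps can be necessary with four commodities, when $\epsilon=2^{-\Theta(m)}$. Without the restriction involving $\omega$ we obtain $\Omega(k\epsilon^{-1})$. For undirected graphs we prove the weaker bound $\Omega(k\epsilon^{-1}\log(m/k))$, for $k\ge\epsilon^{-1}$ and $m\ge k\epsilon^{-1}$.

Tardos [12] used scaling to reduce the dependence on the error from $\epsilon^{-3}$ to $\epsilon^{-2}$. Later rerouting algorithms [4, 6, 8, 9] improved the other parameters and kept this exponent. For example, Radzik [9] uses $O(k(\epsilon^{-2}+\log k)\log n)$ minimum-cost flows on an $n$-node graph. Methods outside our model achieve a dependence of roughly $\epsilon^{-1}$ [1, 2, 11]. Our result shows that, inside the model, no selection rule, line search or scaling schedule can do so.

The closest lower bound we know is due to Klein and Young [7]. For random packing problems with $m$ constraints and width $\rho$, they show that Dantzig–Wolfe methods need $\Omega(\rho\epsilon^{-2}\log m)$ iterations, as long as this quantity is polynomially smaller than $\sqrt m$. They count the extreme points needed to express a near-optimal solution. Some optimal flow uses at most $m+k$ paths, so such a count cannot exceed $m+k$. Our bound holds on explicit flow problems, it can be exponential in their size, and it allows a step to optimize a whole commodity exactly. The reductions from linear programming of Itai [5] and of Ding, Kyng and Zhang [3] give evidence that high accuracy is expensive, but they do not separate $\epsilon^{-1}$ from $\epsilon^{-2}$.

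Two ingredients are borrowed. Encoding a large coefficient by repeated doubling is familiar from [3, 5]. The slow progress of coordinate descent along a narrow valley is classical. Our contribution is to build such a valley in a small network with uniform capacities, so that it cannot be bypassed at any value of $\alpha$.

## 2 Definitions and Preliminaries

A *network* is a graph with $m\ge2$ arcs (or edges) of equal capacity, together with $k$ commodities. Each commodity has a source, a sink and a demand. Its *paths* are the simple paths from its source to its sink. A *flow* $f$ distributes each demand over the paths of its commodity. The *load* $f(e)$ is the total amount passing through $e$, and $\operatorname{cost}(f)=\max_e f(e)$.

Let $\lambda$ be the minimum cost. A flow is *$\epsilon$-approximate* if its cost is at most $(1+\epsilon)\lambda$. Equivalently, after scaling to fit the capacities, it attains a $1/(1+\epsilon)$ fraction of the maximum concurrent flow.

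For $\alpha>0$ the *length* of $e$ is $l(e)=\exp(\alpha f(e))$. Put

$$\Phi_\alpha(f)=\sum_e \exp(\alpha f(e)),\qquad V_\alpha(f)=\frac1\alpha\ln\Phi_\alpha(f).$$

The potential $\Phi_\alpha$ is the quantity $l^*$ of [12]. We have

$$\operatorname{cost}(f)\le V_\alpha(f)\le \operatorname{cost}(f)+\frac{\ln m}{\alpha}.\tag{1}$$

Moreover, $V_\alpha(f)$ is nonincreasing in $\alpha$, because $\exp V_\alpha(f)$ is the $\ell_\alpha$-norm of the vector $(\exp f(e))_e$.

Fix $1\le\omega<2$. Consider the following conditions on a step from $f$ to $f'$ with parameter $\alpha$.

1. The flows $f$ and $f'$ differ in at most one commodity.
2. $\Phi_\alpha(f')\le\Phi_\alpha(f)$.
3. $\Phi_\alpha$ is nonincreasing along the segment from $f$ to $f+(f'-f)/\omega$.

A *run* is a sequence of flows $f^0,\dots,f^T$ with parameters $0<\alpha_1\le\dots\le\alpha_T$ whose steps satisfy conditions 1 and 2. It is an *$\omega$-run* if they also satisfy condition 3.

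Exact line search satisfies the conditions with $\omega=1$, and so does exact minimization over one commodity. The same is true of a small step in which the flow removed is longer than the flow added by a factor $1+\mu$, while no length changes by more than a factor $\sqrt{1+\mu}$. In that case the derivative of $\Phi_\alpha$ is nonpositive along the whole segment.

The path exchange of [12] with tolerance $\mu\le1$ is such a step. It moves $\sigma$ units with $4\alpha\sigma<\mu$, and $e^{\mu/4}\le\sqrt{1+\mu}$. The cycle cancellation that follows only lowers loads, and counts as a second step. Our flows meet the demands exactly; the rounding of demands in [12] is not part of the model.

We use the following standard fact to rule out small values of $\alpha$.

**Lemma 2.1** Suppose that, for every $\alpha\le\alpha_0$, all paths used by $f^0$ are shortest paths for the lengths $\exp(\alpha f^0(e))$. Then in a run starting at $f^0$, no step with parameter at most $\alpha_0$ changes any load.

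**Proof:** Let $\alpha\le\alpha_0$, and let $l$ be the length function of $f^0$. Every flow $f'$ satisfies $\sum_e l(e)(f'(e)-f^0(e))\ge0$. By strict convexity, $\Phi_\alpha(f')>\Phi_\alpha(f^0)$ unless $f'$ and $f^0$ have the same loads. The steps in question form an initial part of the run, so the claim follows by induction from condition 2. □

## 3 Spanning commodities

When $\alpha$ is large, a few arcs may account for almost all of $\Phi_\alpha$. Flow can then be moved elsewhere with almost no effect on the potential. To control such moves we use a commodity that cannot avoid the long arcs.

Call a commodity *spanning* if it has exactly two paths, they are arc-disjoint, and their total length is at least $\Phi_\alpha(f)/4$ for every flow $f$ and every $\alpha>0$. The *size* of a step of such a commodity is the amount moved from one path to the other.

Let $h(z)=\ln\cosh z$. This function is even and convex, and $h(0)=0$. Hence it is superadditive on $[0,\infty)$, and $h(\theta z)\le\theta h(z)$ for $0\le\theta\le1$. On $[0,1]$ we have $h'(z)=\tanh z\ge 2z/3$. Together with convexity this gives

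$$h(z)\ge\tfrac13\min(z,z^2)\qquad(z\ge0).\tag{2}$$

**Lemma 3.1** In an $\omega$-run, a step of a spanning commodity with size $t$ and parameter $\alpha$ lowers $\ln\Phi_\alpha$ by at least $\frac{2-\omega}{4}h(\alpha t/2)$.

**Proof:** Assume $t>0$. After $x$ units have been moved, the total length of the two paths has the form

$$l'e^{-\alpha x}+l''e^{\alpha x}=C\cosh(\alpha(x-\tau)),$$

with $C>0$ and $\tau$ independent of $x$. No other length changes. Condition 3 therefore says that $\tau\ge t/\omega$.

Let $R$ be the total length of the two paths before the step divided by their total length after it. Then $\ln R=h(\alpha\tau)-h(\alpha(t-\tau))$. If $t\le\tau$, superadditivity gives $\ln R\ge h(\alpha t)$. If $t>\tau$, then $t-\tau\le(\omega-1)\tau$, and so $\ln R\ge(2-\omega)h(\alpha\tau)$. In both cases $\ln R\ge(2-\omega)h(\alpha t/2)$.

After the step the two paths hold at least a quarter of the potential. The ratio of the old potential to the new one is thus at least $1+(R-1)/4\ge R^{1/4}$. □

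**Theorem 3.2** Consider an $\omega$-run starting at $f^0$ whose parameters are all at least $\alpha_0$, where $\alpha_0(\operatorname{cost}(f^0)-\lambda)\le\ln m$. Suppose that the steps of spanning commodities have total size at least $\Delta$, and that $(2-\omega)\alpha_0\Delta>48\ln m$. Then the number of these steps is at least

$$\frac{(2-\omega)\,\alpha_0^2\Delta^2}{96\ln m}.$$

**Proof:** Follow the value of $V_\alpha(f)$ for the current parameter and flow. By (1) it starts at no more than $\lambda+2\ln m/\alpha_0$ and never falls below $\lambda$. Neither a step nor an increase of $\alpha$ raises it.

Let the steps of spanning commodities have sizes $t_1,\dots,t_S$. Since $h(\alpha t/2)/\alpha$ is nondecreasing in $\alpha$, Lemma 3.1 shows that the $i$th of them lowers $V_\alpha$ by at least $(2-\omega)h(\alpha_0t_i/2)/(4\alpha_0)$. By convexity,

$$S\,h\!\left(\frac{\alpha_0\Delta}{2S}\right)\le\sum_{i=1}^S h(\alpha_0t_i/2)\le\frac{8\ln m}{2-\omega}.$$

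By (2) the left side is at least $\min\{\alpha_0\Delta/6,\ \alpha_0^2\Delta^2/(12S)\}$. The first term exceeds the right side by assumption. Hence the second term is at most the right side, which is the claim. □

## 4 The network

Fix integers $r\ge2$ and $W\ge300$, and put

$$N=21r+24,\qquad \delta=2^{2-r},\qquad \eta=\frac{3\delta}{4N},\qquad\gamma=20\eta,\qquad \alpha_0=\frac{\ln W}{2\gamma}.$$

There are four commodities, $X$, $Y$, $Z$ and $H$, with eight distinct terminals. Commodity $Y$ chooses between two long paths, the *tracks* $A$ and $B$. Commodities $X$ and $Z$ use the room that $Y$ leaves. They can use room on $A$ slightly more efficiently than room on $B$, by a margin exponentially small in $r$. Commodity $H$ hides this advantage until $\alpha$ exceeds $\alpha_0$.

A *cell* is a directed path whose inner nodes meet no other arcs. Each track has its own copy of the following node-disjoint cells:

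- *main cells* $a_j,b_j,c_j$ for $1\le j\le r$ and $p_i,q_i$ for $1\le i\le3$, with 4 arcs each;
- *gates* $g_1,\dots,g_r$, with $W$ arcs each;
- $2r+1$ *tolls*, with 4 arcs each;
- $6r+6$ *separators*, with 12 arcs each.

Figure 1 lists sequences of cells called *routes*. Every route that begins with a toll has a toll of its own.

| Commodity | Route | Initial flow |
|---|---|---|
| $X$ | $(b_j,c_j,a_j)$ for $1\le j\le r$ | $1$ |
| $X$ | each separator by itself | $1$ |
| $X$ | $(\text{toll},p_1,p_2,p_3)$ and $(\text{toll},q_1,q_2,q_3)$ | $0$ |
| $X$ | $(g_j,a_1)$ for $1\le j\le r$, **on track $A$ only** | $0$ |
| $Z$ | $(p_i,q_i)$ for $1\le i\le 3$ | $1$ |
| $Z$ | $(\text{toll},a_{j+1},b_j)$ and $(\text{toll},a_{j+1},c_j)$ for $1\le j<r$ | $0$ |
| $Z$ | $(\text{toll},b_r,c_r)$ | $0$ |
| $H$ | $(g_j)$ for $1\le j\le r$ | $1-\gamma$ |

*Figure 1: The routes on each track.*

List the $6r+7$ cells other than separators in the order

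$$\text{tolls},\ \text{gates},\ b_r,c_r,a_r,\ b_{r-1},c_{r-1},a_{r-1},\ \dots,\ b_1,c_1,a_1,\ p_1,p_2,p_3,\ q_1,q_2,q_3 .$$

Every route respects this order. The track passes through these cells in the *reverse* order, with a separator between any two consecutive ones. Single arcs called *links* join the source of $Y$ to the first cell of the track, each cell to the next, and the last cell to the sink of $Y$.

We turn each route into a path by adding *connectors*. They lead from the source of its commodity to the first node of its first cell, from the last node of each cell to the first node of the next, and from the last node of its last cell to the sink. A connector required by several routes is added once. A connector into a separator is a path of three arcs, and every other connector is a single arc.

Each track has $rW+104r+114$ arcs and at most $40r+38$ connector arcs. Hence $W\le m\le4rW$.

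The initial flow $f^0$ sends one unit of $Y$ along each track and is otherwise given by Figure 1. The demands are the amounts that it delivers:

$$d_X=14r+12,\qquad d_Y=2,\qquad d_Z=6,\qquad d_H=2r(1-\gamma).$$

Under $f^0$, main cells and separators have load $2$, gates have load $2-\gamma$, and tolls and links have load $1$. Thus $\operatorname{cost}(f^0)=2$.

Give each main cell *weight* 1, each separator weight 3, and all other cells weight 0. Each track then has total weight $N$, and

$$3d_X+2d_Z=2N.\tag{3}$$

**Lemma 4.1** Commodity $Y$ is spanning. In every flow the maximum load is attained on a track.

**Proof:** No arc enters a source or leaves a sink, and no connector joins the two tracks. A path of $Y$ therefore stays among the nodes of one track. Every connector between two of these nodes leads backwards along the track. A simple path that has followed the track so far cannot use such a connector. So the tracks are the only paths of $Y$.

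Charge each connector leaving a cell to the last arc of that cell. Charge the arcs of each connector leaving a source to the first arc of the cell it enters. A path that uses a connector arc also uses the arc to which it is charged, so the latter has at least as large a load. By Figure 1, no arc is charged more than three times. Both claims follow. □

**Lemma 4.2** A path of $X$ or $Z$ meets only one track. If it contains no separator, then its sequence of cells begins as follows.

1. For $X$: with $b_j,c_j,a_j$; or with a gate of $A$ followed by $a_1$; or with a toll followed by three of the cells $p_i,q_i$.
2. For $Z$: with two of the cells $p_i,q_i$; or with a complete route of $Z$ that starts at a toll.

**Proof:** The tracks meet only at terminals, and no path can pass through a terminal. This proves the first claim, and shows that only $Y$ can use the first or last link of a track. Every other link is adjacent to a separator, and a path using the link traverses that separator. A path with no separator therefore moves between cells only by connectors.

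Commodity $X$ can enter at $b_j$, at a gate of $A$, or at one of its tolls. It can leave only from a cell $a_j$, $p_3$ or $q_3$. The only cell that can follow $b_j$ is $c_j$, the only one after $c_j$ is $a_j$, and the only one after a gate is $a_1$. Its tolls lead to $p_1$ or $q_1$, and a sequence from there to $p_3$ or $q_3$ has at least three cells.

Commodity $Z$ can enter at a cell $p_i$ or at one of its tolls. It cannot leave from a toll or from a cell $p_i$, $a_j$ or $b_r$. The cells that can follow $a_{j+1}$ are $b_j$ and $c_j$, and only $c_r$ can follow $b_r$. A cell $p_i$ can be followed only by $q_i$ or $p_{i+1}$. □

**Lemma 4.3** For every $\alpha\le\alpha_0$, all paths used by $f^0$ are shortest paths.

**Proof:** Write $l_1=e^{\alpha}$ and $l_2=e^{2\alpha}\ge l_1$. A cell of weight $w>0$ has length $4wl_2$, and a toll has length $4l_1$. A gate has length

$$\Gamma=We^{-\alpha\gamma}l_2\ge\sqrt W\,l_2\ge16\,l_2.$$

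The two paths of $Y$ have the same length.

The paths used by $H$ have length $\Gamma+2e^{\alpha(1-\gamma)}\le2\Gamma$. Every other path of $H$ contains two gates.

The paths used by $X$ have length $12l_2+4l_1\le16l_2$. Thus a path containing a gate, or having weight at least 4, is no shorter. By Lemma 4.2 every remaining path has weight exactly 3. If it contains a toll, its length is at least $12l_2+4l_1$. Otherwise its cells are a single separator or $b_j,c_j,a_j$, and it is one of the paths used.

The paths used by $Z$ have length $8l_2+3l_1\le12l_2$. Thus a path of weight at least 3 is no shorter. By Lemma 4.2 every remaining path has weight exactly 2. If it contains a toll, its length is at least $8l_2+4l_1$. Otherwise it is a route $(p_i,q_i)$. □

Next we show that $f^0$ can be improved, but only by a large change in $Y$.

**Lemma 4.4** $\lambda\le2-\eta$.

**Proof:** Send $\frac12-\eta$ units of $Y$ along $A$ and $\frac32+\eta$ along $B$. Below the level $2-\eta$, this leaves room $\rho_A=\frac32$ on $A$ and $\rho_B=\frac12-2\eta>0$ on $B$. Put $x_j=\frac32\,2^{j-r}$. Then $x_{j+1}=2x_j$, $x_r=\rho_A$ and $x_1=N\eta\le\frac34$. Let $z=\frac12+\frac23x_1\le1$.

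On track $A$, commodity $Z$ sends

- $x_j$ on each of $(\text{toll},a_{j+1},b_j)$ and $(\text{toll},a_{j+1},c_j)$, for $j<r$;
- $x_r$ on $(\text{toll},b_r,c_r)$;
- $z$ on each $(p_i,q_i)$.

The total is $2(x_r-x_1)+x_r+3z=6=d_Z$.

On track $A$, commodity $X$ sends

- $\rho_A-x_j$ on $(b_j,c_j,a_j)$;
- $\rho_A$ on each separator;
- $\rho_A-z$ on each of its two routes with a toll;
- $x_1/r$ on each $(g_j,a_1)$.

On track $B$ it sends $\rho_B$ on each of its routes.

This exactly fills the room in every main cell and separator. All routes of $Z$ have weight 2. All routes of $X$ have weight 3, except those through a gate, which have weight 1 and together carry $x_1$. If $d$ is the total amount of $X$ sent, counting by weight gives

$$3d-2x_1+2d_Z=N(\rho_A+\rho_B)=2N-2x_1 .$$

By (3), $d=d_X$.

The room remaining in the $2r$ gates is $2r(1-\eta)-N\eta$. Since $N\le38r$, this is at least $2r(1-\gamma)=d_H$, so $H$ fits. No toll receives more than the room on its track. By Lemma 4.1 the cost is at most $2-\eta$. □

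**Lemma 4.5** Suppose that, in some flow, $X$ and $Z$ together put at most $\rho_A$ on each cell of $A$ and at most $\rho_B$ on each cell of $B$. Then $(N+\delta)\rho_A+N\rho_B\ge2N$.

**Proof:** Give every cell a price $\pi$ equal to its weight, with the following exceptions on track $A$:

$$\pi(a_j)=1+2^{2-j}\quad(1\le j\le r),\qquad \pi(b_j)=\pi(c_j)=1-2^{1-j}\quad(1\le j<r).$$

The prices are nonnegative. They sum to $N+\delta$ on $A$ and to $N$ on $B$. On $A$ we have $\pi(a_1)=3$. On both tracks,

$$\pi(b_j)+\pi(c_j)+\pi(a_j)\ge3,\qquad \pi(b_r)+\pi(c_r)=2,$$

and for $j<r$,

$$\pi(a_{j+1})+\pi(b_j)=\pi(a_{j+1})+\pi(c_j)=2.$$

By Lemma 4.2, every path of $X$ has price at least 3 and every path of $Z$ has price at least 2. So these two commodities pay at least $3d_X+2d_Z=2N$ in total. By assumption they pay at most $(N+\delta)\rho_A+N\rho_B$. □

**Corollary 4.6** $\lambda\ge2-\frac43\eta$. In every flow of cost at most $2-\frac56\eta$, commodity $Y$ sends at most $\frac34$ along $A$.

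**Proof:** Suppose that a flow has cost $\beta\le2$ and sends $y$ units of $Y$ along $A$. Lemma 4.5 applies with $\rho_A=\beta-y$ and $\rho_B=\beta-2+y$. It gives $\delta(\beta-y)\ge2N(2-\beta)$, and hence

$$2-y\ \ge\ \frac{3}{2\eta}(2-\beta).$$

Taking $\beta=\lambda$ and using $y\ge0$ proves the first claim. Taking $\beta\le2-\frac56\eta$ proves the second. □

## 5 The number of steps

In Theorems 5.1 and 5.4 the constants hidden by $\Omega$ are absolute.

**Theorem 5.1** Let $1\le\omega<2$, $0<\epsilon\le10^{-6}(2-\omega)$, $k\ge4$ and $m\ge20k\log_2^2(1/\epsilon)$. There is a directed network with uniform capacities, at most $k$ commodities and at most $m$ arcs, and a $25\epsilon$-approximate flow $f^0$ in it, with the following properties.

1. Every $\omega$-run from $f^0$ to an $\epsilon$-approximate flow has $\Omega\big((2-\omega)\,k\,\epsilon^{-2}\log(m/k)\big)$ steps.
2. Every run from $f^0$ to an $\epsilon$-approximate flow has $\Omega(k\epsilon^{-1})$ steps.

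**Proof:** Let $r$ be the largest integer for which $\eta\ge12\epsilon$, and let $L=\log_2(1/\epsilon)$. Then $2\le r\le L$. Increasing $r$ by one divides $\eta$ by at most 3, so $\eta<36\epsilon$. Put $W=\lfloor m/(kL)\rfloor$. The assumptions give $W\ge\max\{300,\ r,\ \sqrt{m/k}\}$.

Take $\lfloor k/4\rfloor$ disjoint copies of the network of Section 4, each with its initial flow. A copy has $m'\le4rW\le W^3$ arcs, so there are at most $m$ arcs in all. By Corollary 4.6, $\lambda\ge2-48\epsilon$. Hence $f^0$, which has cost 2, is $25\epsilon$-approximate.

A step changes only one copy, and the steps that change a given copy form a run in that copy. If the whole run is an $\omega$-run, so is this one. It is therefore enough to count the steps in one copy.

By Lemmas 2.1 and 4.3, steps with parameter at most $\alpha_0$ leave all loads unchanged. Discard them. At the start of the remaining run, the cost is 2 and $Y$ sends one unit along $A$, as the load on the first link shows. At its end, Lemma 4.4 bounds the cost by

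$$(1+\epsilon)(2-\eta)\le2-\eta+2\epsilon\le2-\tfrac56\eta.$$

By Corollary 4.6, the steps of $Y$ have total size at least $\frac14$.

For the first claim we apply Theorem 3.2 with $\Delta=\frac14$. We have

$$\alpha_0=\frac{\ln W}{40\eta}>\frac{\ln W}{1440\,\epsilon}.$$

The hypotheses hold, since $\alpha_0(2-\lambda)\le(\ln W)/30\le\ln m'$ and $(2-\omega)\alpha_0/4>144\ln W\ge48\ln m'$. The number of steps of $Y$ is therefore at least

$$\frac{(2-\omega)\alpha_0^2}{1536\ln m'}=\Omega\big((2-\omega)\epsilon^{-2}\ln W\big).$$

For the second claim, note that $V_\alpha$ never increases in the remaining run. By (1) the cost never exceeds $\beta=2+120\eta\le3$. Consider a step of $Y$ in which its flow on $A$ changes between $y$ and $y+t$, in either direction. The flows of $X$ and $Z$ are the same before and after the step. So Lemma 4.5 applies with $\rho_A=\beta-y-t$ and $\rho_B=\beta-2+y$, and gives

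$$t\le2(\beta-2)+\delta\beta/N\le244\,\eta.$$

Thus $Y$ takes at least $1/(976\eta)=\Omega(\epsilon^{-1})$ steps. Summing over the copies proves both claims. □

**Remark:** The proof counts only the steps of $Y$. Between them, the other three commodities may be rerouted jointly in any way that does not increase the potential. Also, the proof uses only the loads of the starting flow, and these are shared by every minimizer of $\Phi_\alpha$ for every $\alpha\le\alpha_0$. A scaling algorithm that solves one of these early phases exactly is therefore subject to the bound, wherever it began.

**Corollary 5.2** Fix $\omega<2$. For all sufficiently small $\epsilon$ there is a directed network with uniform capacities, four commodities and $m=\Theta(\log(1/\epsilon))$ arcs, and a $25\epsilon$-approximate flow from which every $\omega$-run needs

$$\Omega\big(\epsilon^{-2}/\log\log(1/\epsilon)\big)=2^{\Omega(m)}$$

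steps to reach an $\epsilon$-approximate flow.

**Proof:** Use one copy, with $r$ as above and $W=300$. Then $m=\Theta(r)=\Theta(\log(1/\epsilon))$ and $\alpha_0=\Theta(1/\epsilon)$. For small $\epsilon$, Theorem 3.2 applies as before with $\Delta=\frac14$. □

The matching upper bound is essentially known [4, 8, 9]. We include the usual argument to confirm that it holds in our model.

**Theorem 5.3** Let $\epsilon\le1/26$. In any directed or undirected network with uniform capacities, and from any $25\epsilon$-approximate flow, some $1$-run reaches an $\epsilon$-approximate flow in $O(k\epsilon^{-2}\log m)$ steps.

**Proof:** Scale the demands so that $\lambda=1$, and fix $\alpha=2\epsilon^{-1}\ln m$. In each step, make the single-commodity change that lowers $\Phi_\alpha$ the most. By convexity this gives a $1$-run. By (1) the cost stays at most 2, and $\ln\Phi_\alpha$ can fall by at most $25\epsilon\alpha+\ln m=51\ln m$.

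Suppose that the current flow $f$ has cost above $1+\epsilon$, and let $\bar f$ be an optimal flow. Put $w(e)=l(e)/\Phi_\alpha(f)$. The distribution $w$ has entropy at most $\ln m$, so

$$\sum_e w(e)f(e)\ge V_\alpha(f)-\frac{\ln m}{\alpha}\ge1+\frac\epsilon2,\qquad\text{while}\qquad\sum_e w(e)\bar f(e)\le1.$$

Let $D_i(e)$ be the load of commodity $i$ on $e$ in $\bar f$ minus its load in $f$. Then $\sum_iD_i(e)^2\le f(e)^2+\bar f(e)^2\le5$.

Consider moving commodity $i$ a fraction $\epsilon/(20\alpha)$ of the way to its flow in $\bar f$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the relative changes of $\Phi_\alpha$ under these $k$ alternative moves sum to at most

$$-\frac{\epsilon}{20}\cdot\frac\epsilon2+5\Big(\frac{\epsilon}{20}\Big)^2=-\frac{\epsilon^2}{80}.$$

The best step therefore lowers $\ln\Phi_\alpha$ by at least $\epsilon^2/(80k)$. □

For fixed $\omega<2$, small $\epsilon$, $k\ge4$ and $m\ge\max\{k^2,\ 20k\log_2^2(1/\epsilon)\}$, Theorems 5.1 and 5.3 match. In the worst case over directed networks and $25\epsilon$-approximate starting flows, the shortest $\omega$-run to an $\epsilon$-approximate flow has $\Theta(k\epsilon^{-2}\log m)$ steps.

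Lemma 4.1 depends on the directions of the arcs. For undirected graphs we use a cycle instead, in which every commodity is spanning.

**Theorem 5.4** Let $1\le\omega<2$, $0<\epsilon\le10^{-6}(2-\omega)$, $k\ge\epsilon^{-1}$ and $m\ge k\epsilon^{-1}$. There is an undirected network with uniform capacities, at most $k$ commodities and at most $m$ edges with the following property. The flow that sends each commodity along its path with the fewest edges is $4\epsilon$-approximate, and every $\omega$-run from it to an $\epsilon$-approximate flow has $\Omega\big((2-\omega)\,k\,\epsilon^{-1}\log(m/k)\big)$ steps.

**Proof:** Let $\kappa=2s+1$ be the largest odd integer not exceeding $1/(2\epsilon)$, so that $\kappa\ge1/(4\epsilon)$. Let $W=\lfloor m/k\rfloor-1\ge\kappa+1$.

Form a cycle $e_0,Q_0,e_1,Q_1,\dots,e_{\kappa-1},Q_{\kappa-1}$, where each $e_j$ is an edge and each $Q_j$ is a path of $W$ edges. It has $m'=\kappa(W+1)\le W^2$ edges. For each $i$ modulo $\kappa$, place a unit demand between the ends of the path

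$$P_i=e_i,Q_i,e_{i+1},\dots,Q_{i+s-1},e_{i+s}.$$

The other path of this commodity contains $s$ of the edges $e_j$ and $s+1$ of the paths $Q_j$, so it has more edges.

The flow along the paths $P_i$ puts load $s+1$ on each $e_j$ and load $s$ on each $Q_j$. The length of the other path minus the length of $P_i$ is $We^{\alpha s}-e^{\alpha(s+1)}$. So Lemma 2.1 applies with $\alpha_0=\ln W$.

Splitting every commodity evenly gives cost $\kappa/2$. This is optimal, since in every flow the loads of the $2\kappa$ pieces $e_j,Q_j$ sum to $\kappa^2$. The initial cost is thus $\lambda+\frac12\le(1+4\epsilon)\lambda$.

If a total of $x$ units avoids the paths $P_i$, the loads of the edges $e_j$ sum to $\kappa(s+1)-x$. An $\epsilon$-approximate flow has cost at most $s+\frac34$, so it has $x\ge\kappa/4$.

Discard the steps with parameter at most $\alpha_0$, and apply Theorem 3.2 with $\Delta=\kappa/4$. Its hypotheses hold because $\alpha_0/2\le\ln m'\le2\ln W$ and $(2-\omega)\kappa>384$. We obtain at least $(2-\omega)\kappa^2(\ln W)/3072$ steps. Taking $\lfloor k/\kappa\rfloor$ disjoint copies completes the proof. □

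**Remark:** The iteration bounds of [12] are proved for an additive error $\epsilon'$, with the total demand scaled to 1. On one cycle, relative error $\epsilon$ corresponds to $\epsilon'=\epsilon/2$. On one copy of the directed network it corresponds to $\epsilon'=\Theta(\epsilon/\log(1/\epsilon))$. So the exponent 2 cannot be lowered for $\omega$-runs under that convention either.

We leave open whether $\epsilon^{-2}$ steps are needed in undirected graphs with a fixed number of commodities, and whether Theorem 5.1 survives when $\alpha$ may decrease.
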